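\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eseq}{e^{\mathrm{seq}}}
\newcommand{\etwo}{e^{\mathrm{two}}}
\newcommand{\efix}{e^{\mathrm{fix}}}

\title{Adaptive sampling for Sobol' indices:\\
a two-thirds law for deterministic codes in kernel classes}
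\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The optimal importance sampling density for a Sobol' index depends on the code, so it has to be learned from earlier runs.
We determine how much such adaptation can improve the convergence rate for deterministic codes in the unit ball of a reproducing kernel Hilbert space.
Suppose that some sequential design estimates the conditional second moment behind the index with worst-case root mean square error $O(n^{-a})$.
We prove that a randomised design drawn before any run achieves $O(n^{-2a/3})$, provided that $a>3/2$ or that the kernel has finite trace.
For every $a>3/2$, we construct a kernel for which this rate is exact.
For the index itself, with output variance bounded away from zero, the same implication holds and the factor $2/3$ cannot be increased.
We also show that one pilot stage, with $O(n)$ runs in total, comes within a factor $O(\sqrt n)$ of the best sequential error.
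\end{abstract}

\section{Introduction}

Global sensitivity analysis asks which of the random inputs $\X=(X_1,\dots,X_k)$ of a computer code drive its output $Y=f(\X)$. The usual answer is given by the Sobol' indices \cite{Sobol}. For a group $u$ of inputs, the difficult term is the conditional second moment $\eta_u=\E[m^2(\X_u)]$, where $m(\X_u)=\E[Y\mid \X_u]$. Its estimation is well understood for an i.i.d.\ sample \cite{DoksumSamarov,DaVeigaGamboa} and for the Pick--Freeze design \cite{Janon}. When runs are expensive, it is common to describe the regularity of $f$ by a kernel \cite{OakleyOHagan}.

Boucharif, Morio and Rochet \cite{BMR} proposed to lower the efficiency bound for $\eta_u$ by changing the sampling distribution. For a nonnegative deterministic code with input density $p$, they showed that the bound vanishes under the density $q^*=p\,f\,m/\eta_u$. Optimal densities for several expectations at once are studied in \cite{BehMorio}. The first limitation listed in \cite{BMR} is that $q^*$ depends on the code. It must be learned, as in adaptive importance sampling \cite{Zhang,OwenZhou}, and the runs spent on learning are part of the budget. This leaves a basic question open. Once every run is counted, how much better can a design that depends on the code be than the best design that does not?

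In this work, we answer the question in terms of convergence rates, for deterministic codes in the unit ball of a reproducing kernel Hilbert space. Let $\eseq_n$, $\etwo_n$ and $\efix_n$ be the minimax root mean square errors of sequential, two-stage and fixed randomised designs with $n$ runs. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:law}
\eseq_n(\eta_u)=O(n^{-a})\quad\Longrightarrow\quad \efix_n(\eta_u)=O(n^{-2a/3})
\end{equation}
whenever $a>3/2$ or the kernel has finite trace. The inputs may be dependent and their number is arbitrary. Theorem~\ref{thm:sharp} gives, for every $a>3/2$, a kernel for which two stages achieve $n^{-a}$ and no fixed design does better than $n^{-2a/3}$. Adaptation can therefore reduce the cost from $n^{3/2}$ runs to $n$, and under these assumptions no adaptive importance sampling scheme can gain more in rate.

When the output variance is bounded away from zero, \eqref{eq:law} also holds for the index itself (Corollary~\ref{cor:index}), and the factor $2/3$ is again the best possible (Theorem~\ref{thm:example}). Finally, a single pilot stage loses at most $1/2$ in the exponent compared with a fully sequential design (Theorem~\ref{thm:two}).

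To our knowledge, no sharp general comparison of adaptive and non-adaptive randomised designs was known for quadratic functionals. The closest work comes from information-based complexity and concerns linear targets. On Hilbert balls, adaptation does not improve the rate for a mean. This principle goes back to \cite{TWW,Wasilkowski,Novak92}, and we use the Gaussian comparison on which it rests. On other balls, Heinrich found polynomial gains for parametric integration \cite{Heinrich23}, and a gain $n^{1/4}$, up to logarithms, for means \cite{Heinrich24}. Krieg, Novak and Ullrich \cite{KNU,KNU2} bound the gain for linear problems on convex sets, mainly with arbitrary linear measurements. In these results, adaptation \emph{adds} a bounded amount to the exponent. For Sobol' indices it can \emph{multiply} the exponent, even on Hilbert balls. Multilinear problems with deterministic algorithms were considered in \cite{Jackowski}.

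Our estimators use four known devices: the first-order correction of a quadratic functional \cite{BickelRitov,DaVeigaGamboa}, random sign vectors \cite{Hutchinson}, multilevel Monte Carlo \cite{Heinrich98,Giles} and the randomised Kaczmarz iteration \cite{StrohmerVershynin}. The idea of reweighting one sample for a target chosen afterwards is that of reverse importance sampling, as used in \cite{BMR}.

Section~2 defines the model classes and the designs. Section~3 proves the comparison theorems. Section~4 shows on two examples that the factor $2/3$ is optimal, and Section~5 concludes.

\section{Main notation}

\subsubsection*{Sobol' indices and quadratic quantities}

The input $\X$ has a known law $p$. Each $X_j$ takes values in a standard Borel space, so that an input may be a number, a vector or a sequence. The code is deterministic, $Y=f(\X)$, and the Sobol' index of $u\subseteq\{1,\dots,k\}$ is
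\[
S_u=\frac{D_u}{V},\qquad D_u=\Var(m(\X_u))=\eta_u-(\E Y)^2,\qquad V=\Var(Y).
\]
We write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$. A \emph{quadratic quantity} is a functional
\[
Q(f)=Q(f,f),\qquad\text{where}\quad Q(f,g)=\langle \Gamma f,\Gamma g\rangle_p
\]
and $\Gamma$ is a bounded operator on $L^2(p)$. Taking orthogonal projections for $\Gamma$ gives $\eta_u$, $D_u$, $V$ and the numerators of total indices. For all $f,h,h'$,
\begin{equation}\label{eq:identity}
Q(f)=Q(h)+Q(h+h',f-h)+Q(f-h,f-h').
\end{equation}
If $h$ and $h'$ are independent copies of an estimator of $f$, the Cauchy--Schwarz inequality bounds the last term:
\begin{equation}\label{eq:remainder}
\big(\E\, Q(f-h,f-h')^2\big)^{1/2}\le \E\,Q(f-h).
\end{equation}

\subsubsection*{Model classes}

Throughout, $\cH$ is a separable reproducing kernel Hilbert space of measurable functions, compactly embedded in $L^2(p)$. Its kernel is $\kappa$, its inner product is $\langle\cdot,\cdot\rangle$, its norm is $\|\cdot\|$ and its unit ball is $\cB$. The kernel has \emph{finite trace} if $\E_p[\kappa(\X,\X)]<\infty$, which holds for every bounded kernel.

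By compactness, there are orthonormal functions $\varphi_j\in\cH$ and numbers $\lambda_1\ge\lambda_2\ge\dots>0$ such that
\[
Q(f,g)=\sum_j\lambda_j\langle f,\varphi_j\rangle\langle g,\varphi_j\rangle .
\]
If the sum is finite, we set the remaining $\lambda_j$ to zero and omit these $j$ from all index sets. For an index set $I$, we let $\cH_I$ be the span of $(\varphi_j)_{j\in I}$ and $f_I$ the orthogonal projection of $f$ on it.

\subsubsection*{Designs}

A procedure with $n$ runs draws a random seed, evaluates $f$ at points $\x^{(1)},\dots,\x^{(n)}$, and returns a function of the seed and the outputs. All maps are measurable. We distinguish three types of design.
\begin{itemize}
\item \textbf{Sequential:} each point may depend on the seed and on all earlier outputs. This covers every adaptive importance sampling scheme.
\item \textbf{Two-stage:} a first batch depends only on the seed, and a second batch depends on the seed and on the outputs of the first.
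\item \textbf{Fixed:} all points depend only on the seed. This covers Pick--Freeze, randomised quasi-Monte Carlo, and importance sampling from a density that does not depend on $f$.
\end{itemize}
A procedure may depend on $\cH$, $p$, $n$ and the target $T$. Its error is $\sup_{f\in\cB}(\E|\widehat T-T(f)|^2)^{1/2}$, and the infima over the three types are
\[
\eseq_n(T)\le\etwo_n(T)\le\efix_n(T).
\]
For $T=S_u$, the supremum is restricted to the codes with $V(f)\ge v_0$, where $0<v_0<\sup_{\cB}V$ is fixed. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $f$, on numbers of runs or on sizes of index sets.

\section{Main results}

\subsection{Consequences of an accurate sequential procedure}

Let $g$ be a centred Gaussian element of $\cH$ with covariance $\Sigma$. For a deterministic finite set of points $\cD$, let $\Sigma_{\cD}$ be the conditional covariance of $g$ given its values on $\cD$. We shall use the standard formula
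\begin{equation}\label{eq:gaussvar}
\Var(|y|^2)=4\,\mu\cdot R\mu+2\tr(R^2)\qquad\text{for } y\sim\mathcal N(\mu,R),
\end{equation}
which holds in $\R^d$ and in $\ell^2$.

\begin{lemma}\label{lem:gauss}
Let $T$ be a quadratic quantity or a continuous linear form on $\cH$, and consider a sequential procedure for $T$ with error at most $\varepsilon>0$. Assume that $\E\|g\|^2\le2$. Run the procedure on $g/200$, and let $\cF$ be generated by the seed and the outputs. Given $\cF$, the element $g$ is Gaussian with covariance $\Sigma_{\cD}$, where $\cD$ is the realised design. Moreover, for an absolute constant $C$,
\[
\Prob\big(\Var(T(g)\mid\cF)>C\varepsilon^2\big)\le 1/20 .
\]
\end{lemma}

The proof is in Appendix~A. The next variational lemma turns one good design for each Gaussian prior into a single randomised design that is good for every code.

\begin{lemma}\label{lem:minimax}
Let $\Lambda:\cH\to\R^d$ be linear and bounded, and let $\rho>0$. Suppose that for every covariance $\Sigma$ with $\tr\Sigma\le1$ there is a set $\cD$ of at most $n$ points with $\tr(\Lambda\Sigma_{\cD}\Lambda^*)\le\rho$. Then a fixed design with $n$ runs gives an estimator $\widehat\Lambda$ such that $\E|\widehat\Lambda-\Lambda f|^2\le2\rho$ for all $f\in\cB$.
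\end{lemma}

\begin{proof}
Consider the linear rules $Af=\sum_{i\le n}f(\x^{(i)})c_i$ with $c_i\in\R^d$, and let $\mathcal M$ be the convex hull of the operators $(\Lambda-A)^*(\Lambda-A)$. Each $M\in\mathcal M$ corresponds to a random choice among finitely many rules, with mean square error $\langle Mf,f\rangle$. It suffices to find $M\in\mathcal M$ with operator norm less than $2\rho$.

If there is none, apply the Hahn--Banach theorem in the space of compact self-adjoint operators. It gives a self-adjoint $\Sigma$ of trace norm one with $\tr(\Sigma M)\ge2\rho$ for all $M\in\mathcal M$. Since $M\succeq0$, we may replace $\Sigma$ by its positive part. Then $\E|\Lambda g-Ag|^2\ge2\rho$ for $g\sim\mathcal N(0,\Sigma)$ and every rule $A$. But the conditional expectation of $\Lambda g$ given the values on $\cD$ is such a rule, and its mean square error is at most $\rho$.
\end{proof}

For a linear form, these two lemmas give $\efix_n\le C\eseq_n$, which is the classical absence of gain. For a quadratic quantity they give the following three facts.

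\begin{proposition}\label{prop:three}
Let $\varepsilon>\eseq_n(Q)$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] $\lambda_{2n}\le C\sqrt n\,\varepsilon$.
\item[(b)] For every finite index set $I$, a fixed design with $n$ runs gives an estimator $h\in\cB\cap\cH_I$ such that $\E\,Q(f_I-h)\le C\sqrt{|I|}\,\varepsilon$ for all $f\in\cB$.
\item[(c)] For every $\theta\in\cB$, a fixed design with $2n$ runs gives an estimator $\ell_n(\theta)$ of $Q(\theta,f)$ with error at most $C\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y=(\sqrt{\lambda_j}\langle g,\varphi_j\rangle)_j$, so that $Q(g)=|y|^2$. Let $R_{\cD}$ be the conditional covariance of $y$ given the values on $\cD$. By Lemma~\ref{lem:gauss} and \eqref{eq:gaussvar}, for every $\Sigma$ with $\tr\Sigma\le1$ there is a set $\cD$ of at most $n$ points such that
\begin{equation}\label{eq:HS}
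\tr(R_{\cD}^2)\le C\varepsilon^2 .
\end{equation}

(a) Assume $\lambda_{2n}>0$. Take for $\Sigma$ the projection on $\cH_{\{1,\dots,2n\}}$, divided by $2n$. Then $2n\Sigma_{\cD}$ is the projection on a subspace of $\cH_{\{1,\dots,2n\}}$ of dimension at least $n$. Hence $R_{\cD}$ has $n$ eigenvalues that are at least $\lambda_{2n}/(2n)$, and \eqref{eq:HS} gives the claim.

(b) Let $\Lambda f=(\sqrt{\lambda_j}\langle f,\varphi_j\rangle)_{j\in I}$. By \eqref{eq:HS} and the Cauchy--Schwarz inequality,
\[
\tr(\Lambda\Sigma_{\cD}\Lambda^*)=\sum_{j\in I}(R_{\cD})_{jj}\le C\sqrt{|I|}\,\varepsilon .
\]
Apply Lemma~\ref{lem:minimax}, and project $\widehat\Lambda$ on the compact convex set $\Lambda(\cB\cap\cH_I)$. This set contains $\Lambda f$, so the error does not increase. The projection equals $\Lambda h$ for a unique $h\in\cB\cap\cH_I$, and $Q(f_I-h)=|\Lambda f-\Lambda h|^2$.

(c) The codes $(\theta\pm f)/2$ belong to $\cB$, each can be evaluated by one run of $f$, and
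\begin{equation}\label{eq:polar}
Q(\theta,f)=Q\Big(\frac{\theta+f}{2}\Big)-Q\Big(\frac{\theta-f}{2}\Big).
\end{equation}
Thus the linear form $Q(\theta,\cdot)$ has a sequential procedure with $2n$ runs and error at most $2\varepsilon$. Lemmas~\ref{lem:gauss} and~\ref{lem:minimax} conclude.
\end{proof}

\subsection{Two-stage designs}

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ such that, for every $\cH$, every quadratic quantity $Q$ and every $n\ge1$,
\[
\etwo_{4n}(Q)\le C\sqrt n\;\eseq_n(Q).
\]
\end{theorem}

\begin{proof}
Let $\varepsilon>\eseq_n(Q)$ and $I=\{1,\dots,2n\}$. The first stage computes two independent copies $h,h'$ of the estimator in Proposition~\ref{prop:three}(b). With part (a),
\[
\E\,Q(f-h)\le\E\,Q(f_I-h)+\lambda_{2n}\le C\sqrt n\,\varepsilon .
\]
By \eqref{eq:identity} and \eqref{eq:remainder}, it remains to estimate $Q(h+h',f)$. Fix a finite $(\varepsilon/\lambda_1)$-net of $\cB\cap\cH_I$, and let $\theta$ be its closest point to $(h+h')/2$. The second stage computes $2\ell_n(\theta)$, which estimates $Q(h+h',f)$ with error at most $C\varepsilon$.
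\end{proof}

For $Q=\eta_u$, the second stage estimates $\E_p[f(\X)\,\widehat m(\X_u)]$, where $\widehat m=\E_p[\theta\mid\X_u]$ is a pilot estimate of $m$. The integrand $p\,f\,\widehat m$ is the plug-in version of the zero-variance density of \cite{BMR}, up to normalisation.

\subsection{Fixed designs: the two-thirds law}

\begin{theorem}\label{thm:main}
Let $Q$ be a quadratic quantity and $a>0$. Assume that $a>3/2$ or that $\kappa$ has finite trace. If $\eseq_n(Q)=O(n^{-a})$, then $\efix_n(Q)=O(n^{-2a/3})$.
\end{theorem}

A fixed design must estimate the middle term of \eqref{eq:identity} without knowing the direction $h+h'$ in advance. We therefore run the rules $\ell_M(\theta)$ in directions $\theta$ chosen beforehand, and reweight the results once $h+h'$ is known. The first $n^{1/3}$ eigendirections are treated one by one, and the others through random combinations.

In the first three steps, $a>3/2$. Proposition~\ref{prop:three} then gives, for $j,M\ge1$ and $\theta,f\in\cB$,
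\begin{equation}\label{eq:facts}
\lambda_j\le Cj^{1/2-a},\qquad \E|\ell_M(\theta)-Q(\theta,f)|^2\le CM^{-2a}.
\end{equation}

\subsubsection*{First step: reweighting a sample of directions}

Consider an index set $I$ and integers with $d=|I|\le K\le N$. We estimate $Q(f_I)$ with $O(N)$ runs. Proposition~\ref{prop:three}(b) provides independent copies $h,h'\in\cB\cap\cH_I$ with
\begin{equation}\label{eq:pilot}
\E\,Q(f_I-h)\le C\sqrt K\,N^{-a}.
\end{equation}
Put $v=h+h'$. By \eqref{eq:identity} and \eqref{eq:remainder} applied to $f_I$, it suffices to estimate $Q(v,f_I-h)$, at the price of an additional error $C\sqrt KN^{-a}$. All further runs use independent seeds. Expectations below are conditional on $h,h'$ unless stated otherwise.

Let $\theta$ be uniform either on $\{\varphi_j:j\in I\}$ or on the $2^d$ vectors $d^{-1/2}\sum_{j\in I}\pm\varphi_j$. In both cases, the signed weight $W=d\langle v,\theta\rangle$ satisfies $\E[W\theta]=v$ and $\E W^2=d\|v\|^2\le4K$. Since $Q(\theta,f_I)=Q(\theta,f)$, we have, for any integer $M\ge1$,
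\begin{equation}\label{eq:split}
Q(v,f_I-h)=\E\big[W\{\ell_M(\theta)-Q(\theta,h)\}\big]+b_M,
\qquad b_M=\E\big[W\{Q(\theta,f)-\ell_M(\theta)\}\big].
\end{equation}

We first estimate the bias $b_M$, for $M\le N$. Let $L\ge0$ be the largest integer with $4^L\le N/M$, and write
\[
b_M=\sum_{i=1}^{L}\E\big[W\{\ell_{2^iM}(\theta)-\ell_{2^{i-1}M}(\theta)\}\big]+b_{2^LM}.
\]
Estimate the $i$th expectation by the mean of $\lceil4^{-i}N/M\rceil$ independent copies, and drop the last term. This takes at most $C\sum_i2^{-i}N\le CN$ runs. By \eqref{eq:facts}, one copy at level $i$ has second moment at most $CK(2^iM)^{-2a}$, and $b_{2^LM}^2\le CK(2^LM)^{-2a}$. The mean square error is therefore at most
\begin{equation}\label{eq:mlmc}
CKM^{-2a}\Big(\frac MN\sum_{i\ge1}4^{(1-a)i}+4^{-aL}\Big)\le \frac{CKM^{1-2a}}{N}.
\end{equation}
The pilot enters only through the weights $W$ and the known numbers $Q(\theta,h)$. The evaluation points do not depend on it, so the design is fixed.

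\subsubsection*{Second step: choice of the directions}

It remains to estimate the first expectation in \eqref{eq:split}. We do so in two ways.

\textbf{Case A -- Coordinate directions.} Take $\theta$ uniform on $\{\varphi_j:j\in I\}$ and $M=\lceil N/K\rceil$. With one independent rule for each $j$, the sum
\[
\sum_{j\in I}\langle v,\varphi_j\rangle\{\ell_M(\varphi_j)-Q(\varphi_j,h)\}
\]
is unbiased for this expectation. It takes $O(N)$ runs and has variance at most $CM^{-2a}$. Together with \eqref{eq:pilot} and \eqref{eq:mlmc}, this estimates $Q(f_I)$ with error at most
\begin{equation}\label{eq:caseA}
C(K/N)^a .
\end{equation}

\textbf{Case B -- Random signs.} Assume that every $j\in I$ exceeds $K$. Take $\theta$ with random signs and $M=\lceil\sqrt{KN}\rceil$. Independent uniform signs $s_j$ satisfy $\E(\sum s_j\alpha_j)^4\le3(\sum\alpha_j^2)^2$, so that
\[
\E\big[W^2Q(\theta,f_I-h)^2\big]\le3\|v\|^2\sum_{j\in I}\lambda_j^2\langle f-h,\varphi_j\rangle^2\le12\lambda_K\,Q(f_I-h).
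\]
By \eqref{eq:facts} and \eqref{eq:pilot}, the average of the right-hand side over $h$ is at most $CK(KN)^{-a}\le CKM^{-2a}$. Also $\E[W^2\{\ell_M(\theta)-Q(\theta,f)\}^2]\le CKM^{-2a}$. Hence $W\{\ell_M(\theta)-Q(\theta,h)\}$ has unconditional second moment at most $CKM^{-2a}$.

The mean of $\lceil N/M\rceil$ conditionally independent copies takes $O(N)$ runs, and its mean square error obeys the bound \eqref{eq:mlmc}. This estimates $Q(f_I)$ with error at most
\begin{equation}\label{eq:caseB}
CK^{3/4-a/2}N^{-1/4-a/2}.
\end{equation}
The term $\sqrt KN^{-a}$ is absorbed because $K\le N$.

\subsubsection*{Third step: allocation of the budget}

Let $K_0=\lceil n^{1/3}\rceil$. Apply Case~A to $\{1,\dots,K_0\}$ with $K=K_0$ and $N=n$. By \eqref{eq:caseA}, the error is $O(n^{-2a/3})$.

Since $a>3/2$, we can choose $\delta>0$ such that $\gamma=(a/2-3/4)-\delta(a/2+1/4)>0$. For $i\ge0$, put
\[
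K_i=2^iK_0,\qquad N_i=\lceil2^{-\delta i}n\rceil,\qquad I_i=\{K_i+1,\dots,2K_i\}.
\]
Let $i^*$ be the first $i$ with $K_i>N_i$, so that $i^*\le1+\log_2n$. Apply Case~B to $(I_i,K_i,N_i)$ for each $i<i^*$, and discard all indices above $K_{i^*}$. The discarded part of $Q(f)$ is at most $\lambda_{K_{i^*}}\le CK_{i^*}^{1/2-a}$. As $K_{i^*}>N_{i^*}$, this is also bounded by \eqref{eq:caseB} at $(K_{i^*},N_{i^*})$.

The total number of runs is $O(n)$, and the total error is at most
\[
Cn^{-2a/3}+C\sum_{i\ge0}K_i^{3/4-a/2}N_i^{-1/4-a/2}\le Cn^{-2a/3}\Big(1+\sum_{i\ge0}2^{-\gamma i}\Big).
\]
This proves Theorem~\ref{thm:main} for $a>3/2$.

\subsubsection*{Last step: kernels of finite trace}

For $a\le3/2$, it suffices to prove that $\efix_n(Q)=O(1/n)$ when $0<\tau=\E_p[\kappa(\X,\X)]<\infty$. Draw the points $\x^{(i)}$ independently from $\kappa(\x,\x)p(d\x)/\tau$. Starting from $h_0=0$, set
\[
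h_i=h_{i-1}+\frac{(f-h_{i-1})(\x^{(i)})}{\kappa(\x^{(i)},\x^{(i)})}\,\kappa(\x^{(i)},\cdot).
\]
Each $f-h_i$ is an orthogonal projection of $f-h_{i-1}$, and
\[
\E\|f-h_i\|^2=\E\|f-h_{i-1}\|^2-\tau^{-1}\E\|f-h_{i-1}\|_p^2 .
\]
Hence $h=n^{-1}\sum_{i<n}h_i$ satisfies $\|h\|\le2$ and $\E\|f-h\|_p^2\le\tau/n$. With an independent copy $h'$, the remainder \eqref{eq:remainder} is $O(1/n)$.

The middle term of \eqref{eq:identity} equals $\langle G,f-h\rangle_p$, where $G=\Gamma^*\Gamma(h+h')$ and the adjoint is taken in $L^2(p)$. For an orthonormal basis $(\psi_j)$ of $\cH$, put $\chi=\sum_j(\Gamma^*\Gamma\psi_j)^2$. Since $\sum_j\|\psi_j\|_p^2=\tau$, the function $\chi$ is integrable, and $G^2\le16\chi$ almost everywhere. Importance sampling with $n$ points from the law proportional to $\chi\,p$ therefore estimates the middle term with variance at most $16\,\E_p[\chi]\,\|f-h\|_p^2/n$. This law does not depend on $f$, and the resulting error is $O(1/n)$. The proof of Theorem~\ref{thm:main} is complete.\qed

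\textbf{Remark.}
A gain need not occur. Let $\cH$ be the Sobolev space $H^r([0,1]^k)$ with integer $r>k/2$, and let $p$ be uniform. The minimal-norm interpolant on a grid has $L^2$ error $O(n^{-r/k})$. Using it as $h=h'$ in the last step gives $\efix_n(\eta_u)=O(n^{-r/k-1/2})$. Conversely, \eqref{eq:polar} with a constant $\theta$ reduces the estimation of $\E Y$ to that of $\eta_u$, and $\eseq_n(\E Y)\ge cn^{-r/k-1/2}$ by Bakhvalov's lower bound \cite{Novak88}. On this class, all three errors have the same order.

\subsection{From quadratic quantities to the index}

A ratio might be easier to estimate than its two terms, in which case Theorem~\ref{thm:main} would say nothing about it. The next lemma, proved in Appendix~A, rules this out.

\begin{lemma}\label{lem:ratio}
Assume that $S_u$ is not constant on $\{f\in\cH:V(f)>0\}$. For each of the three types of design and all $n\ge1$,
\[
e_{2n}(S_u)\le C\{e_n(D_u)+e_n(V)\},\qquad e_{6n}(D_u)+e_{6n}(V)\le C\,e_n(S_u).
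\]
\end{lemma}

Applying Theorems~\ref{thm:two} and~\ref{thm:main} to $D_u$ and $V$ gives the following. The case of a constant index is trivial.

\begin{corollary}\label{cor:index}
We have $\etwo_{48n}(S_u)\le C\sqrt n\,\eseq_n(S_u)$. If $a>3/2$ or $\kappa$ has finite trace, then $\eseq_n(S_u)=O(n^{-a})$ implies $\efix_n(S_u)=O(n^{-2a/3})$.
\end{corollary}

\section{Analytical examples}

Both examples have two independent inputs and $u=\{1\}$. In each, the code depends linearly on a parameter in a Hilbert space, with continuous evaluations. The image of the unit ball of parameters is then the unit ball $\cB$ of a reproducing kernel Hilbert space. The lower bounds rest on the following lemma.

\begin{lemma}\label{lem:lower}
Let $g$ be a centred Gaussian code with $\E\|g\|^2\le2$. Suppose that $Q(g)=|y|^2$, where $y\sim\mathcal N(0,s^2I_K)$ is linear in $g$. If the conditional covariance of $y$ given any $n$ values of $g$ has trace at least $r$, then $\efix_n(Q)\ge c\,s\sqrt r$, with $c$ absolute.
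\end{lemma}

\begin{proof}
Take a fixed design with error at most $\varepsilon$, and condition on its seed. The conditional covariance $R\preceq s^2I$ is then deterministic, and the conditional mean is $\mu\sim\mathcal N(0,s^2I-R)$. By \eqref{eq:gaussvar}, the variable $U=\Var(Q(g)\mid\cF)$ has mean $4s^2\tr R-2\tr R^2\ge2s^2r$. It is a nonnegative quadratic form in $\mu$ plus a nonnegative constant, so $\E U^2\le3(\E U)^2$. The Paley--Zygmund inequality gives $\Prob(U\ge s^2r)\ge1/12$ for every seed. Lemma~\ref{lem:gauss} then forces $s^2r\le C\varepsilon^2$.
\end{proof}

\subsection{A varying-coefficient model}

Let $a>1$, and let $K$ range over the powers of two. The first input is a sequence $x=(x_K)_K$ with $x_K\in[-1,1]^K$, whose coordinates are independent and uniform. One may think of the coefficients of a random field. The second input $z$ is uniform on $[0,1)$. The codes in $\cB$ are
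\begin{equation}\label{eq:model}
f(x,z)=\sum_Kx_K\cdot\big(K^{-a/2}c_K+K^{-3a/2}w_K(z)\big),\qquad\sum_K\Big(|c_K|^2+\int_0^1|w_K|^2\Big)\le1 .
\end{equation}
Here $c_K\in\R^K$, and $w_K:[0,1)\to\R^K$ has mean zero and is constant on each of $K^2$ equal cells. The kernel is bounded by $\sum_K(K^{1-a}+K^{3-3a})<\infty$.

\begin{theorem}\label{thm:example}
For the class \eqref{eq:model}, $\etwo_n(S_1)=O(n^{-a})$ and $\efix_n(S_1)\ge c\,n^{-2a/3-1/2}$.
\end{theorem}

Letting $a$ grow shows that the factor $2/3$ in Corollary~\ref{cor:index} cannot be replaced by a larger constant, even for bounded kernels.

\begin{proof}
Put $y_K=K^{-a/2}c_K$. Then
\[
3D_1=\sum_K|y_K|^2,\qquad 3(V-D_1)=\sum_KK^{-3a}\int_0^1|w_K|^2 .
\]
The index is not constant, so by Lemma~\ref{lem:ratio} we may work with $D_1$ and $V$.

\emph{Two stages.} A block with $K\le n^{1/3}$ is read exactly in $K^3$ runs, by taking for $x$ each coordinate vector and for $z$ one point in each cell. This determines $V-D_1$ within $n^{-a}$. The blocks with $K>n$ contribute at most $n^{-a}$ to $D_1$. For $n^{1/3}<K\le n$, draw independent uniform points $Z,Z'$ and use $2K$ runs to read
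\[
\widehat y_K=y_K+K^{-3a/2}w_K(Z),\qquad \widehat y'_K=y_K+K^{-3a/2}w_K(Z').
\]
This first stage takes $O(n)$ runs.

Let $y$ be the concatenation of the blocks with $\sqrt n<K\le n$. Then $|y|^2\le n^{-a/2}$ and $\E|\widehat y-y|^2\le n^{-3a/2}$. Hence $\widehat y\cdot\widehat y'$ estimates $|y|^2$ with error at most $3n^{-a}$.

Now let $y$ be the concatenation of the blocks with $n^{1/3}<K\le\sqrt n$, so that $\E|\widehat y-y|^2\le n^{-a}$. In the second stage, take $x$ proportional to $\widehat y+\widehat y'$ on these blocks and zero elsewhere. The function $f(x,\cdot)$ is constant on each of at most $n$ equal cells. So $n$ runs give its integral, and hence $(\widehat y+\widehat y')\cdot y$, exactly. By \eqref{eq:identity} and \eqref{eq:remainder} for the Euclidean norm, this estimates $|y|^2$ with error at most $n^{-a}$.

\emph{Fixed designs.} Let $K$ be the smallest power of two with $K^3\ge2n$, and set all other blocks to zero. Put $s^2=K^{-a-1}$ and $\nu^2=K^{-3a-1}$. Draw independent vectors $\zeta_l\sim\mathcal N(0,\nu^2I_K)$, one for each of the $K^2$ cells, and let $\bar\zeta$ be their average. Independently, draw $y^0\sim\mathcal N(0,(s^2-\nu^2/K^2)I_K)$. Define $g(x,z)=x_K\cdot(y^0+\zeta_l)$ for $z$ in cell $l$. Then $y_K=y^0+\bar\zeta\sim\mathcal N(0,s^2I_K)$ and $\E\|g\|^2\le2$.

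Suppose that a design has $n_l$ points in cell $l$. Revealing $y^0$ can only decrease conditional covariances. After this, the $\zeta_l$ are conditionally independent, and the covariance of $\zeta_l$ has trace at least $\nu^2(K-n_l)$. The conditional covariance of $y_K$ therefore has trace at least $\nu^2(K^3-n)/K^4\ge\nu^2/(2K)$. Lemma~\ref{lem:lower}, applied to $3D_1$, gives
\[
\efix_n(D_1)\ge c\,s\,\nu K^{-1/2}=cK^{-2a-3/2}\ge c\,n^{-2a/3-1/2}.\qedhere
\]
\end{proof}

\subsection{A class attaining the two-thirds law}

\begin{theorem}\label{thm:sharp}
For every $a>3/2$, there are two independent inputs and a space $\cH$ such that
\[
\etwo_n(\eta_1)=O(n^{-a})\qquad\text{and}\qquad c\,n^{-2a/3}\le\efix_n(\eta_1)\le C\,n^{-2a/3}.
\]
The kernel is bounded when $a\ge5$.
\end{theorem}

In \eqref{eq:model}, the interaction can be concentrated in the direction used by the second stage. To make the bounds match, we use an interaction that has the same size in every direction and looks like independent noise to any small design.

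\subsubsection*{Construction}

Let $K$ range over the powers of two above a large constant, and put
\[
\sigma_K^2=t_K=K^{1/2-a},\qquad d_K=K^{12}.
\]
Let $\mathcal S_K$ be a finite $K^{-3a}$-net of the unit sphere of $\R^K$. We take it invariant under signed permutations of the coordinates, and require it to contain the coordinate vectors and $\{\pm K^{-1/2}\}^K$. This is possible with $\log|\mathcal S_K|=O(K\log K)$. A uniform point of $\mathcal S_K$ has mean zero and covariance $I_K/K$.

For each $x\in\mathcal S_K$ and $l\le K^2$, choose an orthonormal basis $(b_{x,l,\omega})_{\omega\le d_K}$ of $\R^{d_K}$. We require that two vectors from different bases have inner product at most $K^{-5}$ in absolute value. Independent uniformly distributed bases have this property with positive probability for large $K$. Indeed, a given pair fails with probability at most $2e^{-K^2/2}$, and there are $e^{O(K\log K)}$ pairs.

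For $c_K\in\R^K$ and $w_K\in\R^{d_K}$, put $\xi_{x,l,\omega}=\sqrt{d_K}\,b_{x,l,\omega}\cdot w_K$ and
\[
F_K(x,l,\omega)=x\cdot c_K+t_K\Big(\xi_{x,l,\omega}-\frac1{K^2}\sum_{l'\le K^2}\xi_{x,l',\omega}\Big).
\]
For every $x$, this function has two properties.
\begin{itemize}
\item[(P1)] For uniform $(l,\omega)$, it has mean $x\cdot c_K$ and variance at most $t_K^2|w_K|^2$.
\item[(P2)] For any $\omega$, its average over the $K^2$ values of $l$ is exactly $x\cdot c_K$.
\end{itemize}

The first input is $(K,x)$, where $K$ has probability $\pi_K\propto K^{-1/2}$ and $x$ is uniform on $\mathcal S_K$. The second input is uniform on $[0,1)$. It determines $(l,\omega)$ through a partition into $K^2d_K$ equal cells. The codes in $\cB$ are
\[
f=\sigma_K\sqrt{K/\pi_K}\;F_K(x,l,\omega),\qquad\sum_K\big(|c_K|^2+|w_K|^2\big)\le1 .
\]
They satisfy $\eta_1=\sum_K\sigma_K^2|c_K|^2$. Since $Kt_K^2\le1$, we have $\|f\|_p^2\le\sum_K\sigma_K^2(|c_K|^2+|w_K|^2)$, so the embedding in $L^2(p)$ is compact. On block $K$, the kernel is at most $\sigma_K^2K(1+4t_K^2d_K)/\pi_K\le C(K^{2-a}+K^{15-3a})$, which is bounded for $a\ge5$.

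The two-stage procedure is given in Appendix~B. The upper bound on $\efix_n$ then follows from Theorem~\ref{thm:main}.

\subsubsection*{Lower bound for fixed designs}

Let $K$ be the smallest admissible value with $K^3\ge8n$, and set all other blocks to zero. Draw $c_K\sim\mathcal N(0,I/K)$ and $w_K\sim\mathcal N(0,I/d_K)$ independently. Fix a set of at most $n$ distinct triples $(x,l,\omega)$, and group them according to $(x,\omega)$.

The outputs involve at most $nK^2\le K^5/8$ of the variables $\xi$. These have variance one and covariances at most $K^{-5}$ in absolute value, so their covariance matrix dominates $I/2$. Thus each is the sum of an independent $\mathcal N(0,1/2)$ variable and a remainder that we may reveal. After this, the noises of different groups are independent.

In a group with at most $K^2/2$ points, the noise has covariance
\[
\frac{t_K^2}{2}\Big(I-\frac{\mathbf 1\mathbf 1^{\top}}{K^2}\Big)\succeq\frac{t_K^2}{4}\,I .
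\]
There are at most $2n/K^2\le K/4$ larger groups, and for these we reveal $x\cdot c_K$. The conditional covariance $R$ of $c_K$ therefore dominates the one in the following experiment. At most $K/4$ linear forms are observed exactly, and at most $n$ forms $x\cdot c_K$ with $|x|=1$ are observed with independent noises of variance $t_K^2/4$.

The exact forms vanish on a subspace of dimension at least $K/2$. On this subspace, the conditional precision matrix has trace at most $K^2+4n/t_K^2\le2K^3/t_K^2$. The inequality between arithmetic and harmonic means gives
\[
\tr R\ge\frac{(K/2)^2}{2K^3/t_K^2}=\frac{t_K^2}{8K}.
\]
Apply Lemma~\ref{lem:lower} with $y=\sigma_Kc_K$, $s^2=\sigma_K^2/K$ and $r=\sigma_K^2t_K^2/(8K)$. We obtain
\[
\efix_n(\eta_1)\ge c\,\sigma_K^2t_K/K=cK^{-2a}\ge c\,n^{-2a/3}.
\]

\section{Conclusion}

For deterministic codes in a kernel ball, learning the design from the code can improve the rate for a Sobol' index, although it cannot do so for a mean. If the kernel has finite trace or the sequential exponent exceeds $3/2$, the exponent is multiplied by at most $3/2$, and this constant is optimal. A single pilot stage attains the extremal gain for $\eta_u$, and in general loses at most $1/2$ in the exponent.

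These results have several limitations. They compare worst-case errors over a class, and say nothing about the constant gained for one given code. The designs of Section~3 come from a separation argument and are not explicit. The procedures that attain the gain use a stratified second stage, so we do not claim that i.i.d.\ sampling from a plug-in density attains it. We have not determined whether the factor $\sqrt n$ in Theorem~\ref{thm:two} is needed, nor closed the additive gap of $1/2$ between Corollary~\ref{cor:index} and Theorem~\ref{thm:example}. Kernels of infinite trace with $a\le3/2$, classes other than Hilbert balls and codes with uncontrolled noise are left for future work.

\appendix
\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:ratio}}

\textbf{Proof of Lemma~\ref{lem:gauss}.}
Given the seed and the earlier outputs, the next output is a known continuous linear form of $g$. The statement on the conditional law follows by induction on the number of runs; see also \cite[Chapter~6]{TWW}.

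Put $\tau=1/200$ and $Z=T(\tau g)-\widehat T$. Given $\cF$, the variable $Z$ is a Gaussian polynomial of degree at most two, and $\E[Z^2\mid\cF]\ge\tau^4\Var(T(g)\mid\cF)$. Such polynomials satisfy $\E Z^4\le81(\E Z^2)^2$ by hypercontractivity \cite[Theorem~5.10]{Janson}. The Paley--Zygmund inequality gives
\[
\Prob\Big(Z^2\ge\tfrac12\,\E[Z^2\mid\cF]\;\Big|\;\cF\Big)\ge\frac1{324}.
\]
On the other hand, Markov's inequality and the error bound on $\cB$ give
\[
\Prob(|Z|>\varepsilon/\tau)\le\Prob(\|\tau g\|>1)+\tau^2\le3\tau^2 .
\]
Therefore $\Prob(\Var(T(g)\mid\cF)>2\tau^{-6}\varepsilon^2)\le972\,\tau^2<1/20$.\qed

\textbf{Proof of Lemma~\ref{lem:ratio}.}
The first inequality follows by using $\widehat D_u/\max(\widehat V,v_0)$, whose distance to $S_u$ is at most $(|\widehat D_u-D_u|+|\widehat V-V|)/v_0$.

For the second, we recover $D_u(f)$ and $V(f)$ from the indices of six known translates of $f$. Choose $\psi_1$ with $\|\psi_1\|<1$ and $V(\psi_1)>v_0$, and $\psi_2$ with $V(\psi_2)>0$ and $S_u(\psi_2)\ne S_u(\psi_1)$. No nontrivial combination of them has zero variance, since the index is invariant under affine changes of the output. Hence $s(z)=S_u(z_1\psi_1+z_2\psi_2)$ is a continuous, nonconstant rational function on $\R^2\setminus\{0\}$, homogeneous of degree zero.

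The six functions $1,z_1,z_2,s,sz_1,sz_2$ are linearly independent on every nonempty open set. Indeed, a relation on such a set extends to all $z\neq0$. By homogeneity it splits into $\alpha=\alpha's$ and $\beta=\beta's$, with constants $\alpha,\alpha'$ and linear forms $\beta,\beta'$. The first equation forces $\alpha=\alpha'=0$. In the second, $\beta$ vanishes wherever $\beta'$ does, so it is a multiple of $\beta'$. As $s$ is continuous and not constant, $\beta=\beta'=0$.

We can thus choose six points $z^{(i)}$ near $(1,0)$ with the following two properties. The codes $g_i=z^{(i)}_1\psi_1+z^{(i)}_2\psi_2$ satisfy $\|g_i\|<1$ and $V(g_i)>v_0$. The matrix $A(\mathbf s)$, defined for $\mathbf s\in\R^6$ by its rows
\[
\big(1,\;2z^{(i)}_1,\;2z^{(i)}_2,\;-s_i,\;-2s_iz^{(i)}_1,\;-2s_iz^{(i)}_2\big),
\]
is invertible on a closed cube $\mathcal U$ centred at $(S_u(g_i))_{i\le6}$.

Fix $\delta>0$ so small that, for all $f\in\delta\cB$, each $g_i+f$ lies in $\cB$ and has variance at least $v_0$, and the vector $\mathbf s=(S_u(g_i+f))_{i\le6}$ lies in $\mathcal U$. Expanding the equations $D_u(g_i+f)=s_iV(g_i+f)$ gives
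\[
A(\mathbf s)\,\vartheta=\big(s_iV(g_i)-D_u(g_i)\big)_{i\le6},
\]
where
\[
\vartheta=\big(D_u(f),\,D_u(\psi_1,f),\,D_u(\psi_2,f),\,V(f),\,V(\psi_1,f),\,V(\psi_2,f)\big).
\]
Thus $\vartheta$ is a known Lipschitz function of $\mathbf s\in\mathcal U$. Run six copies of a procedure for $S_u$ in parallel on the codes $g_i+f$, project the result on $\mathcal U$, and apply this function. The type of design is preserved, and the error is multiplied by a constant. Homogeneity extends the estimators of $D_u$ and $V$ from $\delta\cB$ to $\cB$.\qed

\section{The two-stage procedure of Theorem~\ref{thm:sharp}}

\paragraph{One block.}
We estimate $|c_K|^2$ with at most $CN$ runs, for a real number $N>0$. We write $t=t_K$ and recall that $Kt^2\le1$.
\begin{itemize}
\item If $N<1$, return $0$. The error is at most $1\le N^{-1/2}$.

\item If $1\le N<K$, draw $x$ uniformly in $\{\pm K^{-1/2}\}^K$ and two independent uniform pairs $(l,\omega)$, $(l',\omega')$. By (P1), the product $K\,F_K(x,l,\omega)F_K(x,l',\omega')$ has mean $|c_K|^2$ and second moment at most $K^2\,\E[((x\cdot c_K)^2+t^2)^2]\le8$. The mean of $\lceil N\rceil$ independent copies has error at most $CN^{-1/2}$.

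\item If $K\le N<K^3$, average $\lceil N/K\rceil$ runs with independent uniform $(l,\omega)$ at each coordinate vector. Doing this twice gives independent estimates $\widehat c,\widehat c'$. Their coordinates are independent and unbiased, with variances at most $t^2K/N$. With $v=\widehat c+\widehat c'$, we have $\E|v|^2\le6$ and
\[
|c_K|^2=v\cdot c_K-\widehat c\cdot\widehat c'+(c_K-\widehat c)\cdot(c_K-\widehat c').
\]
The last term has root mean square at most $t^2K^{3/2}/N$.

In the second stage, take $x\in\mathcal S_K$ closest to $v/|v|$ (any $x$ if $v=0$), and replace $v\cdot c_K$ by $|v|$ times an estimate of $x\cdot c_K$. The rounding costs at most $CK^{-3a}$. If $N\ge K^2$, we compute $x\cdot c_K$ exactly by (P2). Otherwise we average $\lceil N\rceil$ independent runs at $x$, which costs at most $Ct/\sqrt N$ by (P1).

\item If $N\ge K^3$, read all coordinates of $c_K$ exactly by (P2).
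\end{itemize}
After multiplication by $\sigma_K^2$, the three main error terms are
\[
\frac{\sigma_K^2}{\sqrt N}=N^{-a}\Big(\frac NK\Big)^{a-1/2},\quad
\frac{\sigma_K^2t}{\sqrt N}=N^{-a}\Big(\frac N{K^2}\Big)^{a-1/2},\quad
\frac{\sigma_K^2t^2K^{3/2}}{N}=N^{-a}\Big(\frac N{K^3}\Big)^{a-1}.
\]
They occur only for $N<K$, $N<K^2$ and $N<K^3$ respectively, and the third dominates the rounding error. Since $a-1>1/2$, the error on $\sigma_K^2|c_K|^2$ is at most
\begin{equation}\label{eq:block}
C\sum_{i=1}^3N^{1/2-a}K^{-i/2}\,\mathbf 1\{N<K^i\}.
\end{equation}

\paragraph{All blocks.}
Give block $K$ the budget
\[
N_K=n\sum_{i=1}^3\min\Big(\frac{K^i}{n},\frac{n}{K^i}\Big)^{1/(4a)}.
\]
As $K$ ranges over powers of two, $\sum_KN_K\le Cn$. If $K^i\le n$, then $N_K\ge K^i$ and the $i$th term of \eqref{eq:block} vanishes. If $K^i>n$, then $N_K\ge n(n/K^i)^{1/(4a)}$ and this term is at most $Cn^{-a}(n/K^i)^{1/4}$. Summing over $K$ and $i$ gives a total error $O(n^{-a})$. All pilot runs can be made in one batch, so $\etwo_n(\eta_1)=O(n^{-a})$.\qed

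\end{document}
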